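# When Can Coherent Programs Be Verified Modulo Monotonicity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathur, Madhusudan and Viswanathan studied the verification of coherent programs modulo axioms, including those of partial and total orders. In their decidable classes, each axiom constrains a single symbol. We ask what happens when functions must respect the orders, as a sorted array does. We classify all finite axiom sets in which some relations are preorders (optionally total, optionally antisymmetric) and each function has at most one axiom, making it monotone or an order embedding. Programs may also use uninterpreted symbols, and coherence is required on feasible prefixes. If the graph of the axioms meets three simple conditions, verification is PSPACE-complete. Otherwise it is undecidable. For example, two sorted arrays may share a total order on their values, but sharing a total order on their indices causes undecidability. When the axioms are part of the input, the decidable case is 2EXPSPACE-complete.

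## 1 Introduction

Verifying a program over an infinite data domain usually requires a human to supply loop invariants. Coherent programs [5] are an exception. Roughly, a program is coherent if it neither recomputes a value that it has discarded nor learns a new equality about one. Such programs can be verified automatically when their functions and relations are uninterpreted.

Correctness often depends on properties of the data, and so Mathur, Madhusudan and Viswanathan [6] added axioms. They give decision procedures for partial orders, total orders, commutative functions and idempotent functions, among others, and a theorem for combining these axioms. None of the axioms in that theorem relates a function to a relation. Their running example searches a sorted list, and sortedness has to be tracked by an extra program variable.

**Functions that respect orders.** The most familiar axiom relating functions to orders is monotonicity:
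$$\forall i,j.\quad i\le_I j\implies a(i)\le_K a(j).$$
It describes sorted arrays, timestamps that respect causality, and rounding. Quantifier-free reasoning with such axioms is well understood [11, 12]. We study programs with loops, and ask: *which systems of orders and monotone functions have a decidable coherent verification problem?*

### Main Contributions

We answer this question for finitely many preorders, each possibly total or antisymmetric, and functions that each have at most one axiom. The axiom may say that the function is monotone or antitone in each of its arguments, or that it is an order embedding. Strictly increasing maps between total orders are embeddings. Throughout, the signature also contains uninterpreted symbols, and coherence is required on feasible prefixes only (Section 3).

We define *tame* axiom sets by three conditions on a graph, checkable in polynomial time. Verification is PSPACE-complete for every fixed tame set and undecidable for every other set (Theorem 1). Antisymmetry plays no part in the criterion, although it makes the axioms imply new equalities. For that reason non-strict orders were left aside in [6].

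Here are some instances. The orders $I,I',K,K'$ are total, $P$ is partial, $\to$ denotes a monotone function and $\hookrightarrow$ an embedding.

| Axioms | Coherent verification |
|---|---|
| $I\to K$ | PSPACE-complete |
| $I\to K$ and $I'\to K$ | PSPACE-complete |
| $I\to P$ and $I'\to P$ | undecidable |
| $I\to K$ and $I\to K'$ | undecidable |
| $I\hookrightarrow K$ and $I\to K'$ | PSPACE-complete |
| two functions $I\hookrightarrow K$ | undecidable |
| $P\times P\to K$ | PSPACE-complete |
| $I\times I\to K$ | undecidable |

The upper bound rests on a linearization lemma, which orders the elements that must be comparable while preserving all functions. The lower bound turns each failure of tameness into a way of comparing two unbounded counts.

Finally, all decidable classes of [6] lie in PSPACE. This does not persist when tame axioms are part of the input. The problem becomes 2EXPSPACE-complete, or EXPSPACE-complete if the axiomatized functions are unary (Theorem 2).

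Two auxiliary lemmas and Theorem 2 are proved in the Appendix.

## 2 Illustrative Example

The following binary search looks for a key stored at position `w`. The index order $I$ and the key order $K$ are total orders, while `mid` and `Gap` are uninterpreted.

```
assume(l <_I w); assume(w <_I h); k := a(w);
while (Gap(l,h)) {
    m := mid(l,h); assume(l <_I m); assume(m <_I h);
    v := a(m);
    if (v <_K k) then l := m else h := m
}
@post: l <_I w
```

The postcondition says that the lower bound never passes the key. It fails under the order axioms alone, and holds if $a:I\to K$ is monotone.

Every feasible prefix has a model in which all computed terms are distinct. To obtain one, make $a$ strictly increasing and put `m` below or above `w` according to the branch taken. No term is computed twice, so the program is coherent and Theorem 1 applies.

Now add a second sorted array over $I$, with an unrelated key order. One model has $a(i)=\lfloor i/2\rfloor$ and $b(i)=\lfloor(i+1)/2\rfloor$, whose intervals of constancy overlap like two rows of bricks. A pointer that alternately preserves $a$ and $b$ advances at most one brick per move. A pointer that alternately increases $a$ and $b$ advances at least one. If the first starts behind the second and overtakes it, then it has made more moves. Section 6 uses this to simulate counters.

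## 3 Preliminaries

### 3.1 Programs and Coherence

We use the programs of [6]. They have a finite set $V$ of variables, assignments $x:=y$ and $x:=f(\bar z)$, **assume** statements on literals, sequencing, conditionals and loops. The executions of a program form a regular language of assignments and assumes.

An execution $\rho$ computes a set $\mathsf{Terms}(\rho)$ of ground terms, including constants for the initial values. It also accumulates a set $\kappa(\rho)$ of ground literals. It is *feasible* modulo axioms $\mathcal A$ if $\mathcal A\cup\kappa(\rho)$ has a model. We regard the negated postcondition as the last part of the program. *Verification* then asks whether all complete executions are infeasible.

Write $t\cong_\sigma t'$ if $\mathcal A\cup\kappa(\sigma)\models t=t'$. A term $t\in\mathsf{Terms}(\sigma)$ is *dropped at* $\sigma$ if, after $\sigma$, no variable holds a term $\cong_\sigma$-equivalent to it.

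**Definition 1 (Coherence, after [6]).** An execution is *coherent modulo* $\mathcal A$ if every feasible prefix $\sigma a$ satisfies the following.

- **Memoizing.** If $a$ is $x:=f(\bar z)$, the term it computes is not $\cong_\sigma$-equivalent to a term dropped at $\sigma$.
- **Early assumes.** If $a$ is an assume, $t$ is dropped at $\sigma$, and $t'\in\mathsf{Terms}(\sigma)$, then $t\cong_{\sigma a}t'$ implies $t\cong_\sigma t'$.

A program is coherent if all its executions are. *Coherent verification* is verification under this promise.

**Remark.** The definition in [6] does not exempt infeasible prefixes. An inconsistent set entails every equality, so, read literally, that definition fails whenever an execution becomes infeasible after dropping a term. This would exclude the running example of [6]. The exemption enlarges the class covered by our upper bounds, and our lower bounds rely on it. The programs in our undecidability proof have no equality tests and compute no term twice, so they are also coherent in the original sense of [5].

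### 3.2 Monotonicity Theories

A *monotonicity theory* $\mathcal A$ has a finite signature in which some binary relations $\le_A$ are *order symbols*. Each is reflexive and transitive. Each may also be declared *total* ($x\le y\lor y\le x$), *antisymmetric*, or both. The strict orders of [6] are the strict parts of antisymmetric ones.

An *oriented order* is an order symbol or its converse. Each function symbol has at most one of the following universally quantified axioms, where $A,A_i,B$ are oriented orders:
$$
\begin{array}{lll}
f:A_1\times\dots\times A_r\to B &\quad \bigwedge_i x_i\le_{A_i}y_i\implies f(\bar x)\le_B f(\bar y) &\quad\text{(monotone)}\\[2pt]
f:A\hookrightarrow B &\quad x\le_A y\iff f(x)\le_B f(y) &\quad\text{(embedding)}
\end{array}
$$
Reversing all the orders in an axiom does not change it. If $f:A\hookrightarrow B$ and $B$ is total, then $A$ is necessarily total, and we require it to be declared so.

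All other symbols are uninterpreted. We assume that they include a unary function $\mathsf{nxt}$ and a unary predicate $\mathsf{Coin}$.

A *partial model* is a finite nonempty set with relations satisfying the order axioms and with partial functions satisfying their axioms wherever defined. The equations $f(\bar d)=e$ that hold in it are its *facts*. The next lemma is a version of the known locality of monotonicity axioms [11].

**Lemma 1.** *Every partial model extends to a model of $\mathcal A$, with the relations unchanged on the original elements.*

## 4 The Classification

The *graph* of $\mathcal A$ has the order symbols as vertices, with orientations ignored. An embedding $A\hookrightarrow B$ contributes an undirected *link* between $A$ and $B$. A unary monotone function contributes an *arrow* from its argument order to its target order. A monotone function of arity at least two contributes **two** parallel arrows for each argument. This reflects the fact that different values of the other arguments give different unary functions.

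A *block* is a connected component under links. A block is *live* if it can be reached by zero or more arrows from a block containing a total symbol. The *chain sources* of a block $\beta$ are:

- the components, under links, of the set of total symbols in $\beta$;
- the arrows from live blocks to non-total symbols of $\beta$.

Each chain source supplies a set of pairwise comparable elements. Every live block has at least one.

**Definition 2.** $\mathcal A$ is *tame* if:

- **(T1)** the links form a forest, and the arrows form no directed cycle on the blocks (loops and parallel links count as cycles);
- **(T2)** at most one arrow leaves each live block;
- **(T3)** each block has at most one chain source.

**Theorem 1.** *Fix a monotonicity theory $\mathcal A$.*

1. *If $\mathcal A$ is tame, coherent verification modulo $\mathcal A$ is PSPACE-complete. For every $V$, there is a nondeterministic finite automaton with $2^{\mathrm{poly}(|V|)}$ states that accepts a coherent execution iff it is feasible.*
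2. *If $\mathcal A$ is not tame, coherent verification modulo $\mathcal A$ is undecidable. For some $V$, no finite automaton separates the feasible coherent executions from the infeasible ones.*

## 5 Verification Modulo Tame Axioms

Let $\mathcal A$ be tame. Since the links form a forest, we can replace some order symbols by their converses so that every embedding is between unreversed symbols. We also write every monotonicity axiom with an unreversed target.

### 5.1 Frames

We represent all the orders of a block by one poset.

**Definition 3.** A *preframe* $F$ consists of:

- a finite poset $F_\beta$ for each block $\beta$;
- for each monotone symbol $f$, an operation $\hat f$ between the corresponding posets, monotone for the declared orientations, total if unary and possibly partial otherwise;
- for each live $\beta$, a *spine* $S_\beta\subseteq F_\beta$ and monotone maps $\mathrm{lo},\mathrm{hi}:F_\beta\to S_\beta$ that fix $S_\beta$ pointwise and satisfy $\mathrm{lo}\,x\le x\le\mathrm{hi}\,x$.

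An operation leaving a live block, which is unary by (T2), must map spine into spine. A *frame* is a preframe whose spines are chains. It is *full* if all its operations are total. A *subframe* is an induced substructure closed under the operations, $\mathrm{lo}$ and $\mathrm{hi}$.

In a live block of a frame,
$$x\not\le y\implies \mathrm{lo}\,y\le\mathrm{hi}\,x,\tag{1}$$
since otherwise $x\le\mathrm{hi}\,x\le\mathrm{lo}\,y\le y$.

Let $D$ be a finite set with partial functions. A *placement* of $D$ in a frame gives, for each order symbol $A$, a map $\iota_A$ from $D$ to the poset of $A$'s block, such that:

- **(P1)** a fact $f(d)=e$ of an embedding $A\hookrightarrow B$ gives $\iota_Ad=\iota_Be$, and a fact $f(\bar d)=e$ of a monotone function gives $\hat f(\iota_{A_1}d_1,\dots,\iota_{A_r}d_r)=\iota_Be$;
- **(P2)** if $A$ is total, $\iota_A$ takes values in the spine;
- **(P3)** if $A$ is antisymmetric, $\iota_A$ is injective.

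Defining $d\le_Ad'$ by $\iota_Ad\le\iota_Ad'$ then makes $D$ a partial model. The converse is where (T3) is used.

**Lemma 2.** *The orders of every partial model are induced by a placement in a full frame.*

The next lemma is where (T2) is essential.

**Lemma 3 (Linearization).** *Every preframe becomes a frame by enlarging the orders of its live blocks, with everything else unchanged. This can be done so that $x\not\le y$ is preserved whenever $\mathrm{lo}\,y\le\mathrm{hi}\,x$.*

*Proof.* We define the new orders $\le'$ on the live blocks in reverse topological order. Consider $\beta$, and fix a linear extension of $\le$ on $S_\beta$. If no operation leaves $\beta$, let $\preceq$ be this extension.

Otherwise exactly one operation $g$ leaves $\beta$. Reading its target in reverse if necessary, assume that $g$ is monotone. The set $g(S_\beta)$ is a chain under $\le'$. Let $\preceq$ compare elements of $S_\beta$ first by their $g$-values under $\le'$, and break ties by the fixed extension.

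In both cases $\preceq$ is a linear order extending $\le$ on $S_\beta$. Put
$$x\le'y\quad\text{iff}\quad x\le y\ \text{ or }\ \mathrm{hi}\,x\preceq\mathrm{lo}\,y .$$
On $S_\beta$ this is $\preceq$. Either clause implies $\mathrm{lo}\,x\preceq\mathrm{lo}\,y$ and $\mathrm{hi}\,x\preceq\mathrm{hi}\,y$. Hence $\le'$ is transitive, and $\mathrm{lo}$ and $\mathrm{hi}$ remain monotone.

For antisymmetry, suppose $\mathrm{hi}\,x\preceq\mathrm{lo}\,y$ and $y\le'x$. Then $\mathrm{hi}\,y\preceq\mathrm{hi}\,x\preceq\mathrm{lo}\,y\preceq\mathrm{lo}\,x$. These four elements therefore coincide, and $x=y$.

The operation $g$ remains monotone, because the second clause gives $gx\le g(\mathrm{hi}\,x)\le'g(\mathrm{lo}\,y)\le gy$. Operations with no live argument remain monotone because their argument orders do not change.

Finally, suppose $\mathrm{lo}\,y\le\mathrm{hi}\,x$. The second clause can then hold only if $\mathrm{hi}\,x=\mathrm{lo}\,y$, in which case $x\le y$ already. ∎

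Suppose two posets agree on their intersection $E$. Their *free amalgam* is their union, in which elements from different sides satisfy $x\le y$ iff $x\le e\le y$ for some $e\in E$. It is a poset inducing the two given orders.

**Lemma 4 (Amalgamation).** *If frames $F$ and $G$ intersect in a common full subframe $E$, then $F\cup G$ carries a frame with $F$ and $G$ as subframes.*

*Proof.* Take the free amalgams of the posets and the unions of the spines and maps. Suppose $\hat f$ is defined at $\bar x$ in $F$ and at $\bar y$ in $G$, with $\bar x\le\bar y$ in the oriented argument orders. Some tuple $\bar e$ from $E$ lies between them. As $E$ is full, $\hat f\bar x\le\hat f\bar e\le\hat f\bar y$. The same argument applies with $F$ and $G$ exchanged, and to $\mathrm{lo}$ and $\mathrm{hi}$.

We thus have a preframe. Apply Lemma 3. By (1), this adds no comparison inside $F$ or inside $G$. ∎

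### 5.2 Models of Coherent Executions

A *solution* of $\rho$ is a partial model on a quotient of $\mathsf{Terms}(\rho)$ that satisfies $\kappa(\rho)$ and whose facts are the computed applications. Every model of $\mathcal A\cup\kappa(\rho)$ restricts to a solution. By Lemma 1, every solution extends to such a model.

**Lemma 5.** *A feasible execution $\rho$ has a solution on $\mathsf{Terms}(\rho)/{\cong_\rho}$.*

*Proof.* The relation $\cong_\rho$ on computed terms is the intersection of the finitely many equivalences underlying solutions. It therefore suffices to combine two solutions into one that identifies exactly the terms identified in both.

Place the two solutions in full frames by Lemma 2. The componentwise product of these frames is a preframe, which we linearize by Lemma 3. Represent each term by its pair of values, and place pairs componentwise. Conditions (P1)–(P3) are inherited. Let an uninterpreted relation hold when it holds in both components.

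The only literals of $\kappa(\rho)$ that need an argument are negative order literals in live blocks. For these, the conclusion of (1) holds in both components, and hence in the product. Lemma 3 therefore preserves them. ∎

**Lemma 6.** *Let $\rho$ be feasible and coherent. For each $\cong_\rho$-class of computed terms, the times at which some variable holds a term of that class form an interval.*

*Proof.* A dropped term stays dropped. Copying cannot restore it, a function application cannot by memoizing, and an assume cannot by early assumes.

Suppose $t$ was held before time $i$, no term of its class is held at time $i$, and $t'\cong_\rho t$ is held at a time $j>i$. Then $t$ is dropped from time $i$ onwards. Applying early assumes backwards from the end of $\rho$ shows that $t$ and $t'$ were already equivalent at time $j$. This contradicts $t$ being dropped at that time. ∎

### 5.3 The Automaton

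A state consists of the following data, up to isomorphism:

- a set $W$ and a surjective valuation $V\to W$;
- the uninterpreted relations on $W$;
- for each function symbol of arity $r$, a table $W^r\to W\cup\{\mathsf{new},\mathsf{lost}\}$;
- a full frame $G$ and maps $\iota_A:W\to G$ that satisfy (P2) and (P3) and whose images generate $G$;
- for each antisymmetric $A$, a set $M_A\subseteq G$ of *marked* elements.

A state is initial if all table entries are $\mathsf{new}$ and $M_A=\iota_A(W)$. All states accept. An assume is enabled when its literal holds in the state, with orders read through the $\iota_A$. The statement $x:=y$ changes the valuation.

On $x:=f(\bar z)$, the automaton consults the table. If the entry is $\mathsf{lost}$, there is no transition. If it lies in $W$, it becomes the value of $x$. If it is $\mathsf{new}$, the automaton guesses a value $e$, records it in the table and assigns it to $x$. The resulting fact must satisfy (P1).

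The guess $e$ may be in $W$ or fresh. If it is fresh, the automaton also guesses the relations on tuples containing $e$, and a full frame $G'\supseteq G$ generated by $G$ and the positions $\iota_Ae$. These positions must satisfy (P2). For antisymmetric $A$, the position $\iota_Ae$ must lie outside $M_A$, and is then added to it. Table entries with $e$ as an argument start as $\mathsf{new}$.

After an assignment, $W$ is restricted to the values still held. Table entries whose value has disappeared become $\mathsf{lost}$. The frame and its marks are restricted to the subframe generated by the remaining positions.

*Proof of Theorem 1(1).* **Accepted executions are feasible.** In an accepting run, give each newly guessed data or frame element a name never used before. Every element then belongs to the states during an interval of time, and so does every tuple.

Let $D$ be the set of all data elements. Relation values are consistent along the run, and each table entry receives a value at most once. We therefore obtain partial functions and relations on $D$, taking relations to be false on tuples that never occur in a state.

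Repeated use of Lemma 4 glues all the frames of the run into one, since each $G'$ meets the earlier frames exactly in $G$. The maps $\iota_A$ satisfy (P1) and (P2). They also satisfy (P3), because an occupied position stays marked for as long as it exists. So $D$ is a partial model in which the execution runs, and Lemma 1 gives feasibility.

**Feasible coherent executions are accepted.** Take the solution of Lemma 5, place it by Lemma 2, and let all guesses follow this placement. By Lemma 6, a computed value outside the current $W$ has never occurred before. Its table entry is therefore $\mathsf{new}$, and its positions are unmarked by (P3). The automaton never blocks.

**Complexity.** In each block, a generated frame consists of generators, values of operations on earlier blocks, and the images of these under $\mathrm{lo}$ and $\mathrm{hi}$. Let there be $N$ symbols, and let $r\ge1$ bound the arities of the monotone functions. The first $j$ blocks in topological order then each have at most $s_j$ elements, where
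$$s_0=0,\qquad s_{j+1}=3N\,(|V|+1+s_j^{\,r}).\tag{2}$$
For fixed $\mathcal A$, states thus have polynomial size, and transitions can be checked in polynomial space. Searching the product with the program's control automaton gives membership in PSPACE, by Savitch's theorem.

For hardness, encode a Boolean program using two variables that are assumed distinct at the start and never reassigned. Initialize all other variables from them. On a feasible prefix, every assumed equality is between identical terms, so the program is coherent. By Lemma 1, $\mathcal A$ has a model with at least two elements, so the encoding is faithful. ∎

## 6 Undecidability for All Other Axioms

### 6.1 Races

As in [6], we obtain nondeterminism from the data model. Reserve a variable $c$, and let $x:=*$ abbreviate $c:=\mathsf{nxt}(c);\ x:=c$. A *coin toss* advances $c$ and tests $\mathsf{Coin}(c)$.

Consider straight-line fragments $\mathsf{Init},\mathsf{Fast},\mathsf{Slow}$ and a single assume statement $\mathsf{Test}$, all without equality tests. A *schedule* is a sequence of coin tosses and fragments from finitely many copies of this code. The copies share only $c$, and each runs $\mathsf{Init}$ once, before its other fragments. A schedule is *honest* if every $\mathsf{Test}$ is preceded by more $\mathsf{Slow}$ than $\mathsf{Fast}$ fragments of its own copy.

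**Definition 4.** The fragments form a *race* if no schedule computes a term twice, and:

- **(R1)** every feasible schedule is honest;
- **(R2)** every honest schedule is feasible and entails no equality between distinct computed terms.

**Lemma 7.** *If $\mathcal A$ has a race, both conclusions of Theorem 1(2) hold.*

*Proof.* Since $\mathsf{Test}$ is a single statement, (R1) shows that every feasible prefix of a schedule is a prefix of an honest schedule. By (R2), it entails no equality between distinct computed terms. So all schedules are coherent. The execution $\mathsf{Init}\,\mathsf{Fast}^n\,\mathsf{Slow}^m\,\mathsf{Test}$ is feasible iff $m>n$, which rules out a finite automaton.

Now take a two-counter machine in which each decrement follows a nonzero test. For each counter use two copies of the race, numbered $1$ and $2$. Initialize them and run $\mathsf{Slow}_2$ once. Translate the instructions as follows.

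| increment | decrement | nonzero test | zero test |
|---|---|---|---|
| $\mathsf{Slow}_1\,\mathsf{Fast}_2$ | $\mathsf{Fast}_1\,\mathsf{Slow}_2$ | $\mathsf{Test}_1$ | $\mathsf{Test}_2$ |

After $i$ increments and $d$ decrements, the two tests are honest iff $i>d$ and $d+1>i$, respectively. A control path thus translates to an honest schedule iff it is a run of the machine.

The control paths to the halting state form a regular language. A regular expression for it becomes a program once choice and iteration are implemented by coin tosses. This program is coherent, and it has a feasible complete execution iff the machine halts. The latter is undecidable [8]. ∎

### 6.2 Transporting Comparisons

A *lane* is a walk in the graph that follows arrows forwards and links in either direction. We orient its symbols so that each step preserves order. The orientation of either end may be chosen freely.

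A *crossing* of a step with function $f$ guesses $z:=*$ and computes $f(z)$. Any other arguments of $f$ are parameters guessed in $\mathsf{Init}$ and fixed for that step. The *input* of the crossing is $z$ and its *output* is $f(z)$. For a link followed backwards, these roles are exchanged. If one crossing of a step has its input below that of another, the same holds for their outputs.

The macro $\mathrm{up}_\lambda(x)$ starts from $x$ and processes the steps of the lane $\lambda$ in turn. At each step it makes a new crossing, assumes that the current value is $\le$ the input, and continues with the output. The macro $\mathrm{low}_\lambda$ does the same with $\ge$. If $\lambda$ leads from $A$ to $B$, then any two calls in the same copy satisfy
$$y\le_Ax\implies\mathrm{low}_\lambda(y)\le_B\mathrm{up}_\lambda(x).\tag{3}$$
Every crossing uses a new guess, so no term is recomputed.

**Proving (R1).** Each race below has variables $x,y$ and a designated oriented order $\le$. Its $\mathsf{Test}$ is $\mathbf{assume}(y\not\le x)$. Its $\mathsf{Fast}$ ends by assuming that the old value of $x$ is $\le$ the new one, a statement we leave implicit. Unless specified otherwise, $\mathsf{Init}$ guesses $x$, $y$ and the parameters, and assumes $y\le x$.

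Let $x_k$ be the value of $x$ after $k$ runs of $\mathsf{Fast}$, and $y_k$ that of $y$ after $k$ runs of $\mathsf{Slow}$. It suffices to show $y_k\le x_k$ whenever both exist, since $m\le n$ then gives $y_m\le x_m\le x_n$.

**Proving (R2).** We give every computed term a rational *position* in each order symbol, negated for the converse, and order terms by position. Each step of a lane receives a monotone *transfer map*, which determines the output position of a crossing from its input position. It is the identity unless specified, and for a link it is always an embedding. Inputs of crossings are placed slightly above the current value in $\mathrm{up}$ and slightly below it in $\mathrm{low}$. The errors can be made arbitrarily small, since the schedule is finite.

If all assumes hold and positions are distinct in every antisymmetric symbol, we have a partial model on the terms themselves. Lemma 1 then gives (R2).

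Distinctness will follow by *perturbation*. In Cases 1, 2(a) and 3, the assumes survive small changes of the freely chosen positions. Moreover, in each antisymmetric symbol, the positions of distinct terms are distinct linear forms in these free positions. It suffices to avoid finitely many hyperplanes.

### 6.3 Constructing the Races

*Proof of Theorem 1(2).* We construct a race for each failure of tameness, and apply Lemma 7.

**Case 1: (T1) fails.** Some lane is a simple cycle. Its steps use distinct functions, since all arrows of one function have the same target. Let $\lambda$ go around the cycle twice, so that it starts and ends in the same oriented order. This is the designated order. Define
$$\mathsf{Fast}:\ x:=\mathrm{up}_\lambda(x),\qquad\qquad\mathsf{Slow}:\ y:=\mathrm{low}_\lambda(y).$$
Then $y_k\le x_k$ by (3).

For (R2), give one step of the cycle the transfer map $p\mapsto2p$. All transfer maps commute with negation, so the two traversals agree even if their orientations differ. Place $y_k$ near $4^k$ and $x_k$ near $2\cdot4^k$. Every assume of an honest schedule then holds strictly. Perturbation applies, since if the cycle is a loop, the factor $2$ distinguishes the positions of $z$ and $f(z)$.

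**Case 2: (T1) holds and (T2) fails.** Among the live blocks violating (T2), choose $\beta$ reachable by the fewest arrows from a block containing a total symbol $T$. There are lanes $\lambda_0,\lambda_1$ from $T$ whose last steps leave $\beta$ and whose other steps are links or unary arrows.

If some function of arity at least two has an argument in $\beta$, let both lanes end through that argument. Give them different parameters $c_0,c_1$ in one other argument. Otherwise, let them end with different unary functions.

Call the final orders $B_0,B_1$ and the last transfer maps $\varphi_0,\varphi_1$. We will always have $\varphi_0\le\varphi_1$ pointwise. When the last function is shared, write its axiom in the orientation used by the lanes, and place all copies of $c_0$ strictly below all copies of $c_1$. Its facts are then monotone. The designated order is $T$, and $\mathrm{up}_i,\mathrm{low}_i$ refer to $\lambda_i$.

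*(a) Neither $B_0$ nor $B_1$ is antisymmetric.* Each fragment performs the following half-step for $i=0$ and then for $i=1$:
$$
\begin{array}{ll}
\mathsf{Fast}:& x':=*;\ \ \mathbf{assume}\big(\mathrm{low}_i(x')\not\le\mathrm{up}_i(x)\big);\ \ x:=x'\\
\mathsf{Slow}:& y':=*;\ \ \mathbf{assume}\big(\mathrm{up}_i(y')\le\mathrm{low}_i(y)\big);\ \ y:=y'
\end{array}
$$
Suppose $y\le x$ before two corresponding half-steps. If $x'\le y'$, then (3) gives
$$\mathrm{low}_i(x')\le\mathrm{up}_i(y')\le\mathrm{low}_i(y)\le\mathrm{up}_i(x),$$
contradicting the assume in $\mathsf{Fast}$. By totality $y'\le x'$, which proves (R1).

For (R2), take $\varphi_i(p)=\lfloor(p+i)/2\rfloor$. After $h$ half-steps, place $y$ near $h+\frac12$ and $x$ near $h+\frac32$. A half-step on lane $i$ preserves $\varphi_i(y)$ and increases $\varphi_i(x)$, as required. Also, $y_m$ lies above $x_n$ when $m>n$. The floors are evaluated away from their jumps, and they cause ties only in $B_0$ and $B_1$. So perturbation applies.

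*(b) One of them, say $B_0$, is antisymmetric.* The ties in (a) could now be entailed equalities between dropped terms. We instead force one of two equalities without entailing either. Let $\mathsf{Init}$ guess the parameters and $p,q,q',r$, and execute
$$
\begin{array}{l}
\mathbf{assume}\big(\mathrm{low}_1(r)\not\le\mathrm{up}_1(p)\big);\quad \mathbf{assume}\big(\mathrm{up}_1(q')\le\mathrm{low}_1(q)\big);\\
u_1:=\mathrm{up}_0(q);\quad v_1:=\mathrm{low}_0(p);\quad\ \mathbf{assume}(u_1\le_{B_0}v_1);\\
u_2:=\mathrm{up}_0(r);\quad v_2:=\mathrm{low}_0(q');\quad\mathbf{assume}(u_2\le_{B_0}v_2).
\end{array}
$$
It then guesses $x,y$ and assumes $u_1,u_2\le_Tx$ and $y\le_Tv_1,v_2$. The fragment $\mathsf{Fast}$ applies $\mathsf{nxt}$ to $u_1$ and $u_2$, guesses a new $x$, and assumes $u_1,u_2\le_Tx$. The fragment $\mathsf{Slow}$ applies $\mathsf{nxt}$ to $v_1$ and $v_2$, guesses a new $y$, and assumes $y\le_Tv_1,v_2$.

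By (3), the first line excludes having both $q\le p$ and $r\le q'$. So $p\le q$ or $q'\le r$. By (3) and antisymmetry, the initial values satisfy $u_j=v_j$ for some $j$. Hence $y_k\le\mathsf{nxt}^k(v_j)=\mathsf{nxt}^k(u_j)\le x_k$, proving (R1).

For (R2) we use three arrangements. In each, $\varphi_i$ is constant on a small neighbourhood of the listed interval and strictly increasing elsewhere.

| Order in $T$ | $\varphi_0$ constant on | $\varphi_1$ constant on |
|---|---|---|
| $p<q<r<q'$ | $[p,q]$ | $[q,q']$ |
| $q<p<q'<r$ | $[q',r]$ | $[q,q']$ |
| $p<q'<q<r$ | $[p,r]$ | nowhere |

Each arrangement satisfies the four displayed assumes. Place the points $p,q,q',r$ of different copies in disjoint intervals. Let $\varphi_0$ take values in $(1,2)$ and $\varphi_1$ in $(3,4)$, so that results of different lanes never tie.

Identify results of the same lane that have equal positions, and identify their corresponding $\mathsf{nxt}$-iterates. This respects the facts, because only $\mathsf{nxt}$ is applied to these terms. Their $T$-positions are free, since $T$ differs from $B_0,B_1$ by (T1). In $T$, place the $k$-th iterates near $k$, place $x_k$ near $k+\frac13$, and place $y_k$ near $k-\frac13$. Avoid all other ties. This gives a partial model of any honest schedule.

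Any two results of lane $0$, and their iterates, are distinct in the first or the second arrangement. Any two results of lane $1$ are distinct in the third. By Lemma 1, no equality between distinct terms is entailed.

**Case 3: (T1) and (T2) hold and (T3) fails.** Take a block $\beta$ with two chain sources. View each chain source that is an arrow as an extra leaf of the tree $\beta$, and choose two sources at minimal distance. The path between them has at least one interior vertex, and all its interior vertices are non-total. Let $e_0,e_1$ be its end edges, and let $P$ be the interior vertex on $e_1$.

There are lanes $\lambda_0,\lambda_1$ from total symbols to $P$ such that $\lambda_i$ enters the interior through $e_i$ and then follows the path. By (T1), neither meets the interior earlier. By (T2), all their functions are unary. The designated order is $P$. For $i=0$ and then $i=1$, execute
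$$
\begin{array}{ll}
\mathsf{Fast}:& t:=*;\ \ \ \mathbf{assume}\big(x\le\mathrm{low}_i(t)\big);\ \ x:=\mathrm{up}_i(t)\\
\mathsf{Slow}:& t':=*;\ \ \mathbf{assume}\big(y\not\le\mathrm{up}_i(t')\big);\ \ y:=\mathrm{low}_i(t')
\end{array}
$$
Suppose $y\le x$ before two corresponding half-steps. If $t\le t'$ in the first order of $\lambda_i$, then $y\le x\le\mathrm{low}_i(t)\le\mathrm{up}_i(t')$, a contradiction. So $t'\le t$, and (3) gives $y\le x$ afterwards. This proves (R1).

For (R2), let the interior symbols, oriented as in the lanes, take positions in the poset
$$\mathbb Q\times\{0,1\},\qquad(p,i)\le(q,j)\iff p+|i-j|\le q.$$
This is permitted because they are non-total. Give $e_i$ the transfer map $p\mapsto(p,i)$, which is an embedding.

Start with $x$ at $(0,1)$ and $y$ at $(-\frac12,1)$. Each half-step switches the second coordinate. Let it advance the first coordinate of $x$ by about $1+\varepsilon$, or that of $y$ by about $1-\varepsilon$. Both displayed assumes then hold strictly. If $\varepsilon$ is small relative to the length of the schedule, $y_m$ lies strictly above $x_n$ whenever $m>n$. Perturbing the first coordinates gives (R2). ∎

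## 7 Axioms as Part of the Input

Theorem 1 fixes the axioms. Its complexity bound depends on this.

**Theorem 2.** *Given a tame monotonicity theory and a program coherent modulo it, verification is 2EXPSPACE-complete. If all functions with an axiom are unary, it is EXPSPACE-complete. Both lower bounds hold without total orders or embeddings.*

The upper bounds come from (2). For the lower bounds, we use terms built from monotone functions as memory addresses (Appendix C).

## 8 Related Work

Coherence was introduced in [5] and extended to axioms in [6], which is the closest work to ours. Govind, Shoham and Gurfinkel [4] showed that the original automaton is correct only for unary functions, and gave a new decidability proof. Our proof does not depend on that automaton. Mathur, Mestel and Viswanathan [7] carry coherence over to regular sets of first-order formulas. We know of no earlier classification of coherent verification modulo monotonicity.

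Sofronie-Stokkermans established locality and interpolation results for monotone functions over ordered structures [11, 12]. Lemma 1 and the use of intermediate tuples in Lemma 4 follow that work. Sortedness is expressible in the array property fragment [2], and can be inferred through abstractions into Horn clauses [9]. These methods decide individual formulas or give incomplete procedures for loops.

Deciding reachability by guessing finite substructures and amalgamating them is due to Bojańczyk, Segoufin and Toruńczyk [1]. Our frames provide a class to which this idea applies. Lemma 5 adapts the standard product proof of convexity for Horn theories. Acyclic signatures and local finiteness give decidable classes of data-aware processes [3]. Here acyclicity is not enough, as Cases 2 and 3 show. Our graph criterion is reminiscent of the forest criterion of Murphy and Vatter [10] for well-quasi-ordered permutation classes.

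## 9 Conclusions

For preorders connected by monotone functions and embeddings, with at most one axiom per function, the graph of the axioms determines whether coherent programs can be verified. Within this class, finite automata are a complete method: whenever verification is decidable, they recognize feasibility of coherent executions.

We have not treated the problem of checking coherence. Nor does the classification cover functions with several axioms, or strict monotonicity on a non-total order, which is weaker than being an embedding.

## A Proof of Lemma 1

It suffices to define one missing value $f(\bar d)$, since we can repeat this fairly and take the union. If $f$ is uninterpreted, any value will do. Otherwise let $B$ be its target order. Among the defined values of $f$, put
$$L=\{f(\bar x):\bar x\le\bar d\},\qquad U=\{f(\bar y):\bar d\le\bar y\}.$$
Every element of $L$ is $\le_B$ every element of $U$.

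Suppose $u\le_Bl$ for some $u\in U$ and $l\in L$. Setting $f(\bar d)=l$ preserves monotonicity. If $f$ is an embedding, write $l=f(x)$ and $u=f(y)$. Then $y\le x\le d\le y$, so $d$ is equivalent to $x$, and $f$ remains an embedding.

Otherwise add a new element $e=f(\bar d)$. In $B$, put it strictly above the down-closure ${\downarrow}L$. If $B$ is total, put it strictly below everything else. If not, put it strictly below ${\uparrow}U$ and make it incomparable with the rest. In every other order symbol, put it strictly above everything. The order axioms and monotonicity are preserved, and no old comparison changes.

It remains to check the case of an embedding $f:A\hookrightarrow B$. If $f(x)\le e$, then $f(x)\le f(x')$ for some $x'\le d$, so $x\le d$. If $e\le f(y)$ and $B$ is non-total, the symmetric argument gives $d\le y$. If $e\le f(y)$ and $B$ is total, then $f(y)\notin L$, so $y\not\le d$. As $A$ is total too, $d\le y$. ∎

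## B Proof of Lemma 2

For each order symbol $A$, let $D_A$ be the poset obtained from $(D,\le_A)$ by identifying equivalent elements. The facts of a link between $A$ and $B$ give an isomorphism between a subposet of $D_A$ and a subposet of $D_B$.

A block $\beta$ is a tree, so we can glue its posets $D_A$ one at a time along these isomorphisms, using free amalgams. By (T3), its total symbols, if there are any, form a subtree. Glue these first, taking a linear extension after each step, and then glue the others. The result $Q_\beta$ contains every $D_A$ as a subposet, and those of the total symbols lie in a single chain.

Let $F_\beta$ be the lattice of down-sets of $Q_\beta$. Let $\iota_Ad$ be the principal down-set of the class of $d$ in $D_A$. For a monotone $f:A_1\times\dots\times A_r\to B$, put
$$\hat f(\bar x)=\bigcup\{\iota_Be:\ f(\bar d)=e\text{ is a fact and }\iota_{A_i}d_i\le x_i\text{ for all }i\},$$
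where each comparison follows the orientation of $A_i$. This operation is total and monotone. It satisfies (P1) because the facts are monotone.

Define the spines in topological order. A live block $\beta$ has exactly one chain source. Let $S_\beta$ consist of $\varnothing$, $Q_\beta$ and:

- all $\iota_Ad$ with $A\in\beta$ total, if the source is a component of total symbols;
- all elements of $\hat f(S_\alpha)$, if the source is an arrow $f$ from the live block $\alpha$.

In both cases $S_\beta$ is a finite chain containing the least and greatest elements of $F_\beta$. Let $\mathrm{lo}\,x$ be its greatest element below $x$, and $\mathrm{hi}\,x$ its least element above $x$.

Consider an arrow from a live block into $\beta$. If its target is non-total, it is the chain source, and it preserves spines by construction. If its target is total, all values of its operation are unions of elements of $S_\beta$, and so lie in $S_\beta$. We have a full frame and a placement inducing the given orders. ∎

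## C Proof of Theorem 2

**Upper bounds.** By (2), a state of the automaton has a description of doubly exponential size. For $r=1$ it has exponential size, including the tables of the uninterpreted symbols. The search in Section 5.3 gives the two bounds.

**Addresses.** Take non-total order symbols $P_0,\dots,P_n$ and variables $a_0,a_1$ that are never reassigned. We use two theories, both tame because they are acyclic and have no live block.

- The *unary* theory has monotone functions $f_i^0,f_i^1:P_{i-1}\to P_i$. An address $u\in\{0,1\}^n$ names the term $f_n^{u_n}(\cdots f_1^{u_1}(a_0)\cdots)$.
- The *binary* theory has monotone functions $g_i:P_{i-1}\times P_{i-1}\to P_i$. An address $u\in\{0,1\}^{2^n}$ names the complete binary term of depth $n$ whose $j$-th leaf is $a_{u_j}$.

An *upper copy* $u^+$ of such a term replaces each leaf $a_b$ by a new guess assumed to be above $a_b$ in $P_0$. A *lower copy* $u^-$ uses guesses below $a_b$. Given the bits of $u$ in order, a program can compute a copy with $O(n)$ variables and without recomputing any term. Any two such copies satisfy $u^-\le_{P_n}u^+$.

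**Memory.** Let $\Gamma$ be a finite alphabet. A *row* is a tuple $(z_\gamma)_{\gamma\in\Gamma}$ of new guesses. To *write* $\gamma$ at $u$, assume $u^+\le_{P_n}z_\delta$ for every $\delta\ne\gamma$. To *read* at $u$, choose $\gamma$ by coin tosses and assume $u^-\not\le_{P_n}z_\gamma$. Each address of a row will be written at most once, and read only afterwards. Reading the wrong letter is then infeasible.

Suppose all reads in a prefix are right. Order its terms by the least preorders that contain the positive assumes and make the computed facts monotone. By induction on depth, two distinct subterms of copies are related only if they copy the same term, the smaller in a lower copy and the larger in an upper copy. The preorders are thus antisymmetric. Moreover, $u^-\le z_\gamma$ holds only if a letter other than $\gamma$ was written at $u$ in that row.

By Lemma 1, the prefix is feasible with all computed terms distinct. Adding Boolean variables as in Section 5.3 introduces no further equalities on feasible prefixes. Programs that use rows in this way are therefore coherent.

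**Simulation.** Store a Turing machine configuration in a row. To make one move, create a new row and sweep over the addresses, reading adjacent cells of the old row and writing each new cell. In the unary theory, an address register consists of $n$ Boolean variables. A program of polynomial size thus simulates a machine with $2^n$ cells, which gives EXPSPACE-hardness.

Such a simulated machine can itself maintain address registers of $2^n$ bits, update them, and output their bits in order. Use it, over a separate set of order symbols, to supply addresses for the binary theory. The union of the two theories is tame. The same sweep now simulates a machine with $2^{2^n}$ cells, which gives 2EXPSPACE-hardness. ∎
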